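# Iterative implicit gradients for variational inequalities on arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative differentiation (ITD) of the projection method for a strongly monotone variational inequality with a full-rank parameter, assuming only that the constraint set is compact and convex. Whether ITD is consistent turns out to depend on the size of the contraction factor $q$. If $q<2/3$, the Jacobians of the iterates converge in mean to the implicit gradient, for every set. There is an absolute constant $q<1$ at which they can fail to converge even in measure. Vanishing noise restores convergence for all $q<1$. Almost everywhere convergence fails for every $q\in(0,1)$, already when the inner problem is the projection onto a typical convex body.

## I. Introduction

First-order methods for problems with variational inequality (VI) constraints need the derivative of the inner solution with respect to the outer variable. ITD replaces this implicit gradient by the derivative of an iterate. Kaushik and Jin [1] apply it to the fixed-point map of the D-gap function, which is a projection step. They pose the problem on closed, bounded, convex sets. Their error bound, modeled on [2], also requires the step to have Lipschitz Jacobians, a property that even the projection onto an interval lacks.

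Convexity alone already makes both the iterates and the solution differentiable almost everywhere. We ask: *does it also make the derivatives converge?*

The most general theorem that we know is due to Bolte, Pauwels and Vaiter [3]. It gives almost everywhere convergence, for every contraction factor $q<1$, when the step has a contractive conservative Jacobian. This requires path differentiability, which holds for definable maps and for piecewise smooth maps [4]. Rates are known under piecewise smoothness [3], [5] and partial smoothness [6]. These hypotheses all restrict the constraint set. On the negative side, [3] gives a heavy-ball example that diverges at one parameter value. The known irregular projections [7], [8] concern points of nondifferentiability, which form a null set. The failures proved below occur on sets of large or full measure.

## II. Problem Formulation

Consider
$$\min_{x\in X} f(y^*(x),x)\quad\text{subject to}\quad y^*(x)\in \mathrm{SOL}(Y,F(\cdot,x)),\tag{P}$$
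where $f$ is $C^1$ and $\mathrm{SOL}$ denotes the solution set of the VI. The map $z_b^*$ of [1] equals $P_Y\circ G$, where $P_Y$ is the projection and $G(y,x)=y-F(y,x)/b$. From a fixed $y_0\in Y$, the inner iteration is
$$w_t=G(y_t,x),\qquad y_{t+1}=P_Y(w_t).\tag{1}$$
We compare $J_t=\nabla_x y_t$ with $J^*=\nabla_x y^*$.

**Contribution.** Under Assumption 1 below, we prove the following.

*(1)* If $q<2/3$, then $J_t\to J^*$ in $L^s$ for all $1\le s<\infty$, with no regularity of $Y$. With vanishing noise, ITD is consistent for every $q<1$ (Theorem 3).

*(2)* For every $q\in(0,1)$ and a typical convex body, $J_t(x)$ diverges at almost every $x$ outside the body, even for $F(y,x)=y-x$ (Theorem 4).

*(3)* Our main result is that some restriction on $q$ is necessary in (1). For a smooth $F$ and a set with $C^{1,1}$ constraints, $J_t$ can fail to converge in measure (Theorem 9).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathrm{vol}$ for Lebesgue measure. We put $w^*(x)=G(y^*(x),x)$.

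**Assumption 1.**

(a) $X\subset\mathbb R^m$ is bounded, open and convex. $Y\subset\mathbb R^n$ is nonempty, compact and convex.

(b) $F$ is $C^1$ on $\mathbb R^n\times X$, $\nabla_xF$ is bounded on $Y\times X$, and $\|\nabla_yG\|\le q<1$.

(c) $\nabla_xF(y^*(x),x)$ has rank $n$ for all $x\in X$.

The contraction bound implies strong monotonicity. Conversely, it holds for large $b$ when $F$ is Lipschitz and strongly monotone. Part (c) is the ample parameterization of [9]. It holds whenever the parameter includes an additive perturbation of $F$.

By (a) and (b), the maps $y_t$ and $y^*$ have a common Lipschitz constant, and $|y_t-y^*|\le q^t\operatorname{diam}Y$. Hence $J_t$ and $J^*$ exist almost everywhere and are uniformly bounded. Moreover $J_t\to J^*$ weakly, so no other limit in measure is possible.

## III. Convergence of the Implicit Gradient Estimates

The Jacobian $\nabla P_Y$ is merely a bounded measurable function. We therefore show first that the points at which it is evaluated cannot concentrate on small sets.

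**Lemma 2.** *Let Assumption 1 hold. Every $\bar x\in X$ has a neighborhood $U$ and a constant $C$ such that*
$$\mathrm{vol}\{x\in U:w^*(x)\in N\}\le C\,\mathrm{vol}(N)$$
*for all Borel sets $N$. If $q<2/3$, the same holds with $w_t$ in place of $w^*$ for all large $t$.*

*Proof.* Let $A=\nabla_yG$ and $B=\nabla_xG$ at $(y^*(\bar x),\bar x)$. The space $H=(\ker B)^\perp$ has dimension $n$. For $x-x'\in H$, put $v=B(x-x')$ and $d_t=w_t(x)-w_t(x')$. Then $|v|$ is comparable to $|x-x'|$.

Fix a small $\varepsilon>0$. The $y_t$ are uniformly Lipschitz and converge uniformly. So there are a ball $U$ around $\bar x$ and a time $t_0$ such that
$$\big|d_{t+1}-A\big(P_Yw_t(x)-P_Yw_t(x')\big)-v\big|\le\varepsilon|v|\tag{2}$$
for all such $x,x'\in U$ and $t\ge t_0$. Letting $t\to\infty$ gives $(1+q)|w^*(x)-w^*(x')|\ge(1-\varepsilon)|v|$.

Since $2P_Y-I$ is nonexpansive, the difference of projections in (2) equals $(d_t+r_t)/2$ with $|r_t|\le|d_t|$. Put $c=(I-A/2)^{-1}v$, so that $|v|\le\frac32|c|$. Then (2) yields
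$$|d_{t+1}-c|\le \tfrac q2|d_t-c|+\tfrac q2|d_t|+\varepsilon|v|\le q|d_t-c|+\tfrac{q+3\varepsilon}2|c|.$$
If $q<2/3$, we may choose $\varepsilon$ with $(q+3\varepsilon)/(2(1-q))<1$. The ratio $|d_{t_0}|/|c|$ is bounded uniformly in $x,x'$. Hence $|d_t|\ge\kappa|x-x'|$ for all $t\ge t_1$, with $\kappa>0$ and $t_1$ independent of $x,x'$.

Thus the maps in question have uniformly Lipschitz inverses on every slice of $U$ parallel to $H$. Fubini's theorem completes the proof. ∎

The next result also treats the perturbed iteration
$$w_t=G(y_t,x)+\rho^t\zeta_t,\qquad y_{t+1}=P_Y(w_t).\tag{3}$$
Here $q<\rho<1$, and the $\zeta_t$ are independent and uniform on the unit ball. The noise is held fixed when differentiating.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $q<2/3$, iteration (1) satisfies $\int_X\|J_t-J^*\|^s\,dx\to0$ for all $1\le s<\infty$.*

*(b) For every $q<1$, iteration (3) satisfies $\mathbb E\|J_t(x)-J^*(x)\|\to0$ for almost every $x$.*

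*Proof.* Suppose that $J_t(x)$ and $J^*(x)$ exist and that $P_Y$ is differentiable at $w_t$ and $w^*$. Subtracting the two chain rules gives
$$\|J_{t+1}-J^*\|\le q\|J_t-J^*\|+C\|\nabla P_Y(w_t)-\nabla P_Y(w^*)\|+C\|\nabla G(y_t,x)-\nabla G(y^*,x)\|.\tag{4}$$
The last term tends to zero locally uniformly.

(a) Take $U$ as in Lemma 2, with closure in $X$. By that lemma, (4) holds almost everywhere in $U$ for large $t$. On a ball containing all the sets $w_t(U)$ and $w^*(U)$, approximate $\nabla P_Y$ within $\varepsilon$ in $L^1$ by a uniformly continuous function $\Gamma$. Lemma 2 gives
$$\int_U\|\nabla P_Y(w_t)-\nabla P_Y(w^*)\|\le2C\varepsilon+\int_U\|\Gamma(w_t)-\Gamma(w^*)\|.$$
The last integral tends to zero, and $\varepsilon$ is arbitrary. Integrating (4) shows that $J_t\to J^*$ in $L^1(U)$. Finitely many such $U$ cover $X$ up to an arbitrarily small volume, and the Jacobians are bounded. This proves (a).

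(b) By Lemma 2, for almost every $x$ the point $w^*(x)$ is a differentiability point of $P_Y$ and a Lebesgue point of $\nabla P_Y$. Contraction gives $|w_t-w^*|\le C\rho^t$, while $w_t$ has a density bounded by $C\rho^{-nt}$. So (4) holds almost surely. The expectation of its middle term is at most a constant times the average of $\|\nabla P_Y-\nabla P_Y(w^*)\|$ over $B(w^*,C\rho^t)$, which tends to zero. ∎

By the chain rule, the same conclusions hold for the total gradient of $f(y_t(x),x)$.

## IV. Error Lower Bounds and Divergence Analysis

We first show that Theorem 3(a) cannot be upgraded to almost everywhere convergence. Let $\mathcal K$ be the space of compact convex subsets of $\mathbb R^n$ containing $0$. It is complete in the Hausdorff metric.

**Theorem 4.** *Let $n\ge2$, $q\in(0,1)$, $F(y,x)=y-x$, $b=1/(1-q)$ and $y_0=0$. For all $Y$ outside a meager subset of $\mathcal K$,*
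$$\limsup_{t\to\infty}\|J_{t+1}(x)-J_t(x)\|\ge1-q\quad\text{for almost every }x\in\mathbb R^n\setminus Y.$$

*Proof.* Here $w_t=qy_t+(1-q)x$, $y^*=P_Yx$, and each $y_t$ is 1-Lipschitz. For a closed rational box $Q$ and $N\in\mathbb N$, let $\mathcal U(Q,N)$ consist of the sets $Y$ with
$$\int_Q\sup_{t\ge N}\|J_{t+1}-J_t\|\,dx>(1-q)(1-1/N)\,\mathrm{vol}(Q).$$
Hausdorff convergence of $Y$ implies uniform convergence of each $y_t$ on $Q$, hence weak convergence of each $J_t$. The integral is a supremum of continuous convex functionals of finitely many $J_t$. It is therefore lower semicontinuous in $Y$, and $\mathcal U(Q,N)$ is open.

It suffices to show that every $Y$ disjoint from $Q$ lies in the closure of $\mathcal U(Q,N)$. Indeed, outside a meager set, $Y$ then belongs to $\mathcal U(Q,N)$ for all $N$ and all $Q$ disjoint from $Y$. Letting $N\to\infty$ and applying Lebesgue's differentiation theorem gives the claim.

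We may assume that $0\in\operatorname{int}Y$, that $\partial Y$ is real analytic with positive curvature, and that $Y$ is not a ball. Such bodies are dense, since the sets $\{\sum_i e^{k(\langle a_i,y\rangle-1)}\le1\}$ approximate polytopes as $k\to\infty$.

*Step 1: for almost every $x\in Q$, the iterates are distinct.* By contraction, a repetition forces $y_t=y^*$ for some $t$. Let $\ell$ be the line through $x$ and $y^*$. We claim that $y_{t+1}\in\ell$ implies $w_t\in\ell$, and hence $y_t\in\ell$. This is clear if $y_{t+1}=y^*$, because the normal there is unique. Otherwise $x-y_{t+1}$ is a positive multiple of $y^*-y_{t+1}$. The vector $w_t-y_{t+1}$ then has nonpositive inner product with both $x-y_{t+1}$ and $y_t-y_{t+1}$. Being a convex combination of the two, it vanishes, which proves the claim.

A repetition thus implies $0=y_0\in\ell$, so $y^*$ is a critical point of $|y|^2$ on $\partial Y$. These points form a proper analytic subset of $\partial Y$, and their normal rays form a null set.

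*Step 2: small facets and vertices.* Choose $t_0\ge N$ and $d_0,d_1>0$ such that $2d_0\le\operatorname{dist}(w_t,Y)\le d_1/2$ on $Q$ for $t\ge t_0$. Let $z\in\partial Y$ have unit outer normal $\nu$ and tangential projector $\Pi$. For $\iota\in\{0,1\}$ put
$$D_z^\iota=\{y:\langle y-z,\nu\rangle+\iota\delta|\Pi(y-z)|\le-\delta^2\}.$$
There are constants $c,C>0$ such that the following hold for small $\delta>0$.

(i) $Y\setminus D_z^\iota\subset B(z,C\delta)$.

(ii) Suppose $d_0\le\operatorname{dist}(w,Y)\le d_1$ and $|P_Yw-z|\le c\delta$. Then, near $w$, the projection onto $D_z^\iota$ takes values in $Y\cap B(z,C\delta)$. It is constant if $\iota=1$, and has Jacobian $\Pi$ if $\iota=0$.

Property (i) follows from the bound $\langle y-z,\nu\rangle\le-c'|y-z|^2$ on $Y$. In (ii) we have $|\Pi(w-z)|\le C'c\delta$ and $\langle w-z,\nu\rangle\ge d_0/2$. Put $a=z-\delta^2\nu$. For small $c$, the vector $w-a$ is interior to $\{v:|\Pi v|\le\delta\langle v,\nu\rangle\}$, the normal cone of $D^1_z$ at its apex $a$. The projection onto $D_z^0$ is $a+\Pi(w-z)$. Both projections are interior to a ball of fixed radius that touches $\partial Y$ from inside at $z$.

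*Step 3: random cuts.* Take a maximal $c\delta$-separated subset of $\partial Y$. Give its points independent uniform labels in $\{0,1,\varnothing\}$. Intersect $Y$ with $D_z^\iota$ whenever $z$ has label $\iota$ and all other net points within $2C\delta$ have label $\varnothing$. Call the result $Y_\delta$. It tends to $Y$ as $\delta\to0$, uniformly in the labels.

Each net point has a bounded number of such neighbors. So it is cut with a prescribed type with probability at least some $p>0$, independent of $\delta$. When this happens, (i) shows that the projection in (ii) is also the projection onto $Y_\delta$.

Fix $x$ as in Step 1 and a horizon $T$. Choose disjoint balls $B_1,\dots,B_T$ centered at $y_1,\dots,y_T$. For small $\delta$, the iterate $y_t^\delta$ for $Y_\delta$ lies in the concentric ball of one quarter the radius of $B_t$, whatever the labels. A local minimizer of a convex problem is global. By induction, $y_t^\delta$ therefore depends only on the labels in $B_1\cup\dots\cup B_t$.

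Condition on those labels, with $t_0\le t<T$. With probability at least $p$, the net point nearest to $P_Yw_t^\delta$ is cut with a prescribed type, and this event is decided by labels in $B_{t+1}$. A cut of type 1 followed by a cut of type 0 gives
$$J_{t+1}(x)=0,\qquad J_{t+2}(x)=(1-q)\Pi .$$
The probability that none of $k$ disjoint pairs of steps does this is at most $(1-p^2)^k$. Since $T$ is arbitrary,
$$\liminf_{\delta\to0}\ \mathbb E\sup_{t\ge N}\|J_{t+1}(x)-J_t(x)\|\ge1-q.$$
By Fatou's lemma, $\mathcal U(Q,N)$ contains bodies $Y_\delta$ with $\delta$ arbitrarily small. ∎

For these bodies the mean errors on a box outside $Y$ are not summable in $t$. So no bound of order $tq^t$ holds, even in mean.

We now turn to the failure of convergence in measure. In view of Lemma 2, the iteration must send a fixed share of the parameters into sets of vanishing volume. The mechanism is as follows. A fine corrugation of the boundary reveals two candidates for the offset between an angle and a nearby grid point. A linear filter sums $K$ such readings and applies each candidate in turn. One of them rounds the angle exactly onto the grid. There we place a finer corrugation, which supplies a reading for $K$ other angles at once. Two groups of $K$ angles sustain each other in this way, although the filter has gain only $O(K^{-1/2})$.

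Let $K\ge30$ be an absolute constant, fixed in Lemma 7, and put $d=2K$. Split $\{1,\dots,d\}$ into groups $I_0,I_1$ of size $K$, and write $I_j=I_{j\bmod2}$. On $\mathbb C^d=\mathbb R^{2d}$, arguments and rotations $e^{i\alpha}z$ are taken coordinatewise.

Fix a smooth cutoff $0\le\varphi\le1$ that equals 1 where $|p-\mathbf 1|_\infty\le\frac1{10}$ and vanishes where $|p-\mathbf 1|_\infty\ge\frac15$. Call $\Phi\in C^{1,1}(\mathbb R^d)$ *admissible* if $\|\nabla^2\Phi\|\le2$ and $\|\Phi\|_{C^1}\le\varepsilon_0$. Put
$$Y[\Phi]=\{p\in\mathbb C^d:\tfrac12|p|^2+\tfrac14\varphi(p)\Phi(\arg p)\le d/2\}.$$
The second term has Hessian norm at most $\frac{25}{32}+O(\varepsilon_0)$. So for small $\varepsilon_0$ this is a strongly convex $C^{1,1}$ body, close to the ball of radius $\sqrt d$.

Let $Z$ be a small open ball centered at $2\cdot\mathbf 1$, and write $u=\arg z$ for $z\in Z$. Both $Z$ and $\varepsilon_0$ are chosen after $K$. For $w$ in the ball of twice the radius, let $p=P_{Y[\Phi]}w$ and $\theta=\arg p$. Then $p$ is close to $\mathbf 1$, and the optimality condition reads
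$$\frac{w_k}{p_k}=1+\mu+i\,\frac{\mu\,\partial_k\Phi(\theta)}{4|p_k|^2},\tag{5}$$
with a multiplier $\mu$ close to 1. In particular $|\arg w_k-\theta_k|\le|\partial_k\Phi(\theta)|/4$.

Near $(p_k,w_k)=(1,2)$, define the *readings*
$$R_{k,\pm}(p,w)=-\arg(w_k/p_k)\pm\frac{4|p_k|^2\operatorname{Im}(w_k/p_k)}{\operatorname{Re}(w_k/p_k)-1}.$$
Extend these two functions of $(p_k,w_k)$ smoothly, with compact support in $\mathbb C^2$. The resulting map $R$ does not depend on $\Phi$, and its Lipschitz constant $c_0$ does not depend on $K$. By (5),
$$R_{k,\pm}(P_{Y[\Phi]}w,w)=\theta_k\pm\partial_k\Phi(\theta)-\arg w_k.\tag{6}$$

Let $S$ be the periodic $C^{1,1}$ function with $S(0)=0$ and $S'(s)=(-1)^l(s-l)$ for $|s-l|\le\frac12$, $l\in\mathbb Z$. To a grid $\Lambda_j=\beta_j+\ell_j\mathbb Z$ we attach
$$\Psi_j(\theta)=\sum_{k\in I_j}\ell_j^2\,S\Big(\frac{\theta_k-\beta_j}{\ell_j}\Big),\qquad p^j=P_{Y[\Psi_j]}z,\qquad r^j=R(p^j,z).$$
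We always take $\ell_j$ small enough for $\Psi_j$ to be admissible.

**Lemma 5.** *If $k\notin I_j$, then $\arg p_k^j=u_k$ and $r^j_{k,\pm}=0$. On an open subset of $Z$ of full measure, $r^j$ is smooth, and for each $k\in I_j$ we have $\arg p_k^j=\lambda+\delta$ with $\lambda\in\Lambda_j$, $0<|\delta|<\ell_j/2$ and*
$$|u_k-\lambda-\delta|\le|\delta|/4,\qquad\{u_k+r^j_{k,+},\,u_k+r^j_{k,-}\}=\{\lambda,\ \lambda+2\delta\}.$$

*Proof.* Discard the $z$ for which $\arg p_k^j\in\beta_j+\frac12\ell_j\mathbb Z$ for some $k\in I_j$. The corresponding boundary points form a null subset of the boundary. The normal is Lipschitz, so the discarded set is null, and it is relatively closed. For the remaining $z$ the boundary is smooth near $p^j$, so the projection is smooth. Moreover $\partial_k\Psi_j=\pm\delta$ for $k\in I_j$, and $\partial_k\Psi_j=0$ otherwise. Now apply (5) and (6). ∎

Next we construct the filter, using the Riesz product of Salem and Zygmund [10]. Let $\tau_{k,\pm}$, $1\le k\le d$, enumerate $5,5^2,\dots,5^{2d}$, and put $L=10\cdot5^{2d}$. Define $h_j:\mathbb Z\to\mathbb R$, which depends only on the parity of $j$, by
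$$\sum_th_j(t)e^{it\omega}=K^{-1/2}\operatorname{Im}\prod_{k\in I_j,\ \pm}\big(1+2iK^{-1/2}\cos(\tau_{k,\pm}\omega)\big).\tag{7}$$

**Lemma 6.** *The function (7) is bounded in modulus by $e^4K^{-1/2}$, and $h_j$ is supported in $[-L/8,L/8]$. For any signs $s(k)$, the function $c(t)=\sum_{k\in I_j}h_j(t-\tau_{k,s(k)})$ is supported in $[-L/4,L/4]$ and satisfies*
$$c(0)=1,\qquad|c(t)|\le3/K\ \ (t\ne0),\qquad c\big(\pm(\tau_{k,+}-\tau_{k,-})\big)=0\ \ (k\notin I_j).$$

*Proof.* The product has modulus at most $(1+4/K)^K\le e^4$. The support bounds follow from $\sum\tau_{k,\pm}\le L/8$.

Every integer has a unique base-5 expansion with digits in $\{-2,\dots,2\}$. Expanding (7) therefore gives $h_j=1/K$ at the points $\pm\tau_{k,+},\pm\tau_{k,-}$ with $k\in I_j$, and $|h_j|\le K^{-2}$ elsewhere. Thus $c(0)=1$. If $t\neq0$ and the $k$th term of $c(t)$ is $1/K$, then $t$ has at most two nonzero digits, one of them at the position of $\tau_{k,s(k)}$. This happens for at most two $k$, so $|c(t)|\le3/K$. Finally, every integer in the support of $c$ has zero digits at the positions of the other group. ∎

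The filter maps a sequence $r(t)\in\mathbb R^{2d}$ to the sequence $\alpha(t)\in\mathbb R^d$ given by
$$\alpha_k(t)=\sum_{\pm}\sum_{t'}h_{j-1}(t-t'-L-\tau_{k,\pm})\,r_{k,\pm}(t'),\qquad k\in I_j.\tag{8}$$
Its squared $\ell^2$ operator norm is at most $2e^8/K$, and its delays lie between 2 and $2L$. With the memory $v_t=(r(t-1),\dots,r(t-2L))$, it takes the linear form
$$v_{t+1}=Av_t+Br(t),\qquad\alpha(t+1)=Cv_t.$$
The inner variable will be $y=(p,\alpha,v)$. The parameter will be $x=(z,a)$, where $z\in Z$ and $a$ ranges over a small open ball around 0 in $(\alpha,v)$-space. With $\mathbb B$ the closed unit ball of that space, put
$$G_0(y;z)=\big(e^{iCv}z,\ Cv,\ Av+BR(p,e^{i\alpha}z)\big),$$
$$G(y,x)=G_0\big(y-(0,a);z\big)+(0,a),\qquad Y=Y[\Phi]\times\mathbb B.$$

**Lemma 7.** *There are $K$, a Euclidean norm on the memory and $q_1<1$ such that, for small $X$ and $\varepsilon_0$ and every admissible $\Phi$, Assumption 1 holds with $F=y-G$, $b=1$ and $q=q_1$.*

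*Proof.* Let $\gamma=40e^8/K$. Following Willems [11], define the available storage
$$V_0(v)=\sup_{r\in\ell^2}\ \sum_{t\ge0}\big(10|Cv_t|^2-\gamma|r(t)|^2\big),\qquad v_0=v.$$
The sum is a bounded quadratic form in $(v,r)$, strongly concave in $r$ by the choice of $\gamma$. So $V_0$ is a finite nonnegative quadratic form. Splitting off the first step gives
$$V_0(Av+Br)+10|Cv|^2\le V_0(v)+\gamma|r|^2.$$
Put $V_1(v)=\gamma\sum_{s=1}^{2L}2^{-s}|v^{(s)}|^2$, where $v^{(s)}$ is the $s$th block of $v$. Then $V_1(Av+Br)\le\frac12V_1(v)+\gamma|r|^2$. Give the memory the norm $|v|^2=V_0(v)+V_1(v)$. Since $V_1$ is positive definite, there is $q_0<1$ with
$$|Av+Br|^2+10|Cv|^2\le q_0^2|v|^2+2\gamma|r|^2.$$
As $|z_k|\le3$, increments of $G$ in $y$ satisfy
$$|\Delta G|^2\le q_0^2|\Delta v|^2+2\gamma c_0^2\big(|\Delta p|^2+9|\Delta\alpha|^2\big).$$
Fixing $K$ so that $18\gamma c_0^2<1$ proves (b).

Let $y^\circ(x)=(\sqrt d\,z/|z|,a)$, the projection of $x$ onto $Y[0]\times\mathbb B$. By (6), $G(y^\circ(x),x)=x$. Hence $\nabla_xG=I-\nabla_yG\,\nabla y^\circ$ is invertible at $(y^\circ(x),x)$. Also $|y^*-y^\circ|\le|P_Yx-y^\circ|/(1-q_1)$, which is uniformly small for small $\varepsilon_0$. Part (c) follows by continuity. ∎

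We now describe the intended trajectory. Suppose that grids $\Lambda_1,\Lambda_2,\dots$ with decreasing spacings are given, and that $z$ lies in the full-measure set of Lemma 5 for every $j$. For $j\ge1$ and $k\in I_j$, let $s_j(k)$ be the sign with $u_k+r^j_{k,s_j(k)}\in\Lambda_j$. Put $s_0\equiv+$. Define windows of integer times, and trigger times within them, by
$$W_j=[jL-L/2,\ jL+L/2),\qquad\mathcal T_j=\{jL+\tau_{k,s_j(k)}:k\in I_j\}.$$
Set $r(t)=r^{j+1}$ for $t\in\mathcal T_j$, $j\ge0$, and $r(t)=0$ at all other times. Let $\alpha(t)$ and $v_t$ be produced by the filter, and put $\xi(t)=u+\alpha(t)$.

Let $t\in W_j$ with $j\ge1$. By (8) and the support bounds, $\alpha_k(t)=0$ for $k\notin I_j$, while
$$\alpha_k(t)=\sum_\pm c(t-jL-\tau_{k,\pm})\,r^j_{k,\pm},\qquad k\in I_j.$$
Here $c$ is the function of Lemma 6 for $I_{j-1}$ and the signs $s_{j-1}$. At $t=jL+\tau_{k,\pm}$ we get exactly $\xi_k(t)=u_k+r^j_{k,\pm}$. At other times, in the notation of Lemma 5,
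$$|\alpha_k(t)|\le\tfrac6K\cdot\tfrac54|\delta|\le|\delta|/4,$$
so that $0<|\xi_k(t)-\lambda|<\ell_j$. In summary, for $t\in W_j$ and $k\in I_j$,
$$|\alpha(t)|_\infty\le\ell_j,\qquad\xi_k(t)\in\Lambda_j\iff t=jL+\tau_{k,s_j(k)}.\tag{9}$$
These values depend only on the first $j$ grids. We take $\ell_1$ so small that $(\alpha(t),v_t)+a\in\mathbb B$ and that (5) applies to every $w=e^{i\alpha(t)}z$.

The next lemma produces one body on which this trajectory actually occurs.

**Lemma 8.** *There are grids $\Lambda_j$, an admissible $\Phi$, and a set $\Omega\subset Z$ of relative volume at least $2/3$ with the following property. For $z\in\Omega$ and every $a$, we have $y^*(x)=y^\circ(x)$, and*
$$y(t)=P_Y\big(e^{i\alpha(t)}z,\ (\alpha(t),v_t)+a\big),\qquad t\ge L/2,\tag{10}$$
*satisfies the recursion (1).*

*Proof.* We choose $\ell_j$, then $\beta_j$, then a width $\eta_j>0$, by induction on $j\ge1$. Once they are chosen, let $\chi_j:\mathbb R\to[0,1]$ be smooth and periodic, equal to 1 near $\Lambda_j$, and equal to 0 at distance at least $\eta_j$ from $\Lambda_j$. Put
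$$\pi_j(\theta)=\prod_{k\in I_j}\big(1-\chi_j(\theta_k)\big),\qquad g_j=(1-\pi_j)\prod_{1\le j'<j}\pi_{j'},\qquad\Phi=\sum_{j\ge1}g_j\Psi_{j+1}.$$
The functions $g_j$ are nonnegative and sum to at most 1.

For $j\ge2$, take $\ell_j<\ell_{j-1}$ with $\ell_j\le\eta_{j'}/2$ for all $j'<j$. Since $\|\Psi_j\|_{C^1}=O(\ell_j)$ and $\|\nabla^2\Psi_j\|\le1$, we may also require that, for every $\beta_j$,
$$\|g_{j-1}\Psi_j\|_{C^1}\le2^{-j}\varepsilon_0,\qquad\|\nabla^2(g_{j-1}\Psi_j)\|\le g_{j-1}+2^{-j}\quad\text{a.e.}$$
This makes $\Phi$ admissible.

Now consider the finitely many numbers
$$u_k,\quad \xi_k(t)\qquad(k\in I_j,\ \ t\in W_{j'}\setminus\mathcal T_{j'},\ \ 1\le j'\le j).\tag{11}$$
For $j'<j$, the $\xi_k(t)$ are already determined as functions of $z$. Their distributions have countably many atoms, so we can choose $\beta_j$ such that $\Lambda_j$ contains none of them. Together with (9) for $j'=j$, this shows that for almost every $z$ no number in (11) lies in $\Lambda_j$. Choose $\eta_j$ so that all of them are farther than $2\eta_j$ from $\Lambda_j$, except on a set of $z$ of relative volume at most $2^{-j}/3$. Let $\Omega$ be the complement of all the exceptional sets.

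Fix $z\in\Omega$ and $t\in W_j$, and put $w=e^{i\alpha(t)}z$. By the definition of $G$, the recursion holds once we show that $R(P_{Y[\Phi]}w,w)=r(t)$. Note that for $j'<j$, the function $\pi_{j'}$ equals 1 near every $\theta$ with $|\theta-u|_\infty\le\ell_j$.

Suppose that $t\notin\mathcal T_j$. By (11), $\pi_{j'}$ also equals 1 near $\xi(t)$ for each $j'\ge j$. So each term of $\Phi$ vanishes near $\xi(t)$. The series converges in $C^1$, hence $\Phi$ and $\nabla\Phi$ vanish at $\xi(t)$. The point $\sqrt d\,w/|w|$ therefore lies on $\partial Y[\Phi]$ and has a radial normal. It is the projection of $w$, and the reading is $0=r(t)$. The same argument at $u$ gives $P_Yx=y^\circ(x)$, and hence $y^*=y^\circ$.

Suppose that $t\in\mathcal T_j$, and let $p=e^{i\alpha(t)}p^{j+1}$. By Lemma 5, $\arg p_k=\xi_k(t)$ for $k\in I_j$, and $|\arg p-u|_\infty\le\ell_j$. By (9), $\pi_j=0$ near $\arg p$. So $\Phi=\Psi_{j+1}$ near $\arg p$. Only angles in $I_j$ have been rotated, and $\Psi_{j+1}$ does not depend on them. Hence $(p,w)$ inherits the boundary equation and (5) from $(p^{j+1},z)$. By convexity $p=P_{Y[\Phi]}w$, and the reading is $r^{j+1}=r(t)$. ∎

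We can now state the main result.

**Theorem 9.** *There is an absolute constant $\bar q<1$ with the following property. For every $\varepsilon>0$ there is an instance of Assumption 1, with $q=\bar q$, $m=n$, $F\in C^\infty$ and a constant starting point, such that*
$$\mathrm{vol}\big\{x\in X:\|J_T(x)-J^*(x)\|\ge\tfrac13\big\}\ge(1-\varepsilon)\,\mathrm{vol}(X)$$
*for infinitely many $T$. The set $Y$ is a product of balls and strongly convex $C^{1,1}$ bodies.*

*Proof.* We first reach the trajectory (10) from a constant starting point. At $t=L/2$, the argument of $P_Y$ in (10) is a smooth function of $x$ and $r^1(z)$. By Lemma 5, it agrees with a smooth compactly supported map $E(x)$ whenever $z$ lies in a suitable compact set of relative volume at least $5/6$. Intersecting that set with $\Omega$ gives a set $\Omega'$ of relative volume at least $1/2$.

Add a variable $\sigma\in[-M,M]$ and a parameter $x'\in(-1,1)$, and replace $G$ by
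$$\big(G(y,x)+\psi(\sigma/M)\,(E(x)-G(0,x)),\ \ x'\big).$$
Here $\psi$ is smooth and Lipschitz, vanishes on $(-\infty,\frac12]$, and has $\psi(1)=1$. For large $M$, this is a contraction with factor $\bar q=(1+q_1)/2$. The added term vanishes near the solution, so the rank condition persists. Start at $(y,\sigma)=(0,M)$. For $z\in\Omega'$, the first iterate is $(y(L/2),x')$, and the later ones follow (10).

Fix $j\ge1$ and $k\in I_j$. For one of the two signs $s$, the set $\{z\in\Omega':s_j(k)=s\}$ has relative volume at least $1/4$. Consider the iterate $y(t)$ with $t=jL+\tau_{k,s}$. By (9), its coordinate $p_k$ has argument in the countable set $\Lambda_j$ on that whole set. A Lipschitz function has zero derivative almost everywhere on each of its level sets. So, almost everywhere on that set, every directional derivative of $p_k$ is a real multiple of $e^{i\xi_k(t)}$.

On the same set $y^*=y^\circ$, so these two maps have equal derivatives almost everywhere there. Moving $z_k$ in the unit direction $ie^{iu_k}$ moves $p_k^*$ with velocity $(\sqrt d/|z|)\,ie^{iu_k}$. Therefore, for the index $T$ of this iterate,
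$$\|J_T-J^*\|\ge\frac{\sqrt d}{|z|}\cos\big(\xi_k(t)-u_k\big)\ge\frac13,$$
since $\sqrt d/|z|$ is close to $1/2$ and $|\xi_k(t)-u_k|\le\ell_1$.

Each $j$ gives a different $T$, so the error is at least $1/3$ on a quarter of $X$ infinitely often. Finally, take the product of $N$ copies of this instance. It has the same contraction factor. At the same times $T$, its error is at least $1/3$ on a fraction at least $1-(3/4)^N$ of the parameters. ∎

Some row of $J_T$ must then fail to converge in measure. Hence the ITD gradient for (P) fails to converge in measure for a linear objective $f$.

## V. Conclusion

For path differentiable steps, contraction makes ITD consistent, and the size of $q$ affects only the speed. On general convex sets, the size of $q$ decides whether consistency can be guaranteed at all. Let $q_c$ be the supremum of the factors for which $J_t\to J^*$ in measure in every instance of Assumption 1. Theorems 3 and 9 give
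$$2/3\le q_c<1.$$
Even below this threshold, convergence can fail almost everywhere. Above it, vanishing noise restores convergence in mean.

We have not determined $q_c$. The example of Theorem 9 has very large dimension and uses a map $F$ that is not a gradient. We do not know whether a threshold below 1 also exists when the inner problem is a strongly convex minimization.
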